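\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\def\R{\mathbb R}\def\E{\mathbb E}\def\M{\mathcal M}\def\OO{\mathcal O}
\def\Sig{\mathbf S}\def\z{\mathbf z}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\osc}{osc}

\title{Dynamic SHAP values for controlled systems: a phase transition governed by quadratic variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the continuous-time limit of the SHAP values of the time steps of a nonlinear multi-output controlled system, for inputs of any positive H\"older regularity that converge as rough paths. The limit depends on the quadratic variation of the samples, which the limiting prediction does not see. If the quadratic variation vanishes, SHAP with a zero baseline converges to integrated gradients. If it has a finite limit, SHAP converges to a formula involving first- and second-order adjoints of a diffusion. If it diverges at a uniform rate on a time window, and the system is controllable on a compact state space, SHAP still converges. In this case the attribution of the window comes from almost empty and almost full coalitions, and every earlier time interval receives zero. For fractional Brownian inputs the transition occurs at Hurst index $1/2$. For volume-preserving controllable systems, a vanishing perturbation can move the whole attribution to any prescribed window, and the critical amplitude for $n$ samples is $n^{-1/2}$.
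\end{abstract}

\maketitle

\section{Introduction and motivations}

Recurrent networks and neural controlled differential equations \cite{KMFL} read a signal sampled at $n$ instants. To find out which part of the signal caused a prediction, one can treat the time steps as features and compute their SHAP values \cite{DynSHAP,TimeSHAP}. The number $n$, however, is set by the measuring device. The attribution of a time window is a property of the signal only if it stabilizes as the sampling is refined.

Biccari, Ib\'a\~nez de Opakua, Mato, Millet, Morales and Zuazua \cite{B} proved that the Shapley axioms determine the attribution of a multi-output predictor with finitely many features. Their fourth open problem asks for dynamic SHAP values that respect efficiency and additivity and connect attribution with control theory. Since the axioms leave no freedom for finite $n$, we address the problem in the following form: do the SHAP values of a controlled system converge as $n\to\infty$, and to what?

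\medskip
\noindent\textbf{Main result (informal).}
\emph{Let $Q$ be the sum of the squared increments of the sampled input. Under the hypotheses of Theorems \ref{thm:finite} and \ref{thm:infinite}, the SHAP values of time windows converge uniformly, in three regimes.
\begin{itemize}
\item If $Q\to0$ and the baseline is zero, the limit is integrated gradients, expressed through Pontryagin's adjoint state.
\item If $Q$ has a positive limit, the deterministic system in that formula is replaced by a diffusion, and an integral against the quadratic variation is added.
\item If $Q\to\infty$ on a window and the system is controllable on a compact manifold, only an integral against the quadratic variation survives in that window. The attribution of all earlier intervals tends to zero.
\end{itemize}}
\medskip

A small computation shows why squared increments matter. Let $\Delta_1,\dots,\Delta_n$ be real increments with sum $Z$. Expanding the game $v(S)=(\sum_{k\in S}\Delta_k)^3$ in unanimity games gives
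\[
\phi_k(v)=Z^2\Delta_k+\tfrac12\big(Q\Delta_k-Z\Delta_k^2\big).
\]
The first term is integrated gradients \cite{IG}. Summed over a window, the second is negligible for a smooth signal and of order one for a Brownian one. For rougher signals it generally diverges. Convergence in the third regime thus needs an additional mechanism, which controllability provides.

\subsection{Mathematical origins: values of large games}

Limits of Shapley values under refinement go back to Kannai \cite{Kannai} and Aumann and Shapley \cite{AS}; see \cite{Neyman} for a survey. For sufficiently differentiable games of bounded variation, the limit is the diagonal formula, of which integrated gradients is an instance. For smooth inputs and a zero baseline, our first regime is this classical formula. Rough inputs fall outside that theory: even the additive game $\sum_{k\in S}\Delta_k$ has variation $\sum_k|\Delta_k|\to\infty$.

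Our starting point is Owen's multilinear extension \cite{Owen}. Approximating the weight of a random coalition by a Gaussian variable is also Owen's idea, introduced for voting games. A related approximation is used for neural networks in \cite{Ancona}.

\subsection{Dynamic SHAP in context: comparison with related work}

The closest works in interpretability are \cite{DP}, on functional data, and \cite{Op}, on neural operators. Both rest on the classical asymptotic value. The methods of \cite{DynSHAP,TimeSHAP} work on a fixed grid. Continuous-time Shapley decompositions for semimartingales appear in \cite{JSC}, with finitely many risk factors as players instead of time steps. Sensitivity of explanations to small input perturbations was observed empirically in \cite{GAZ}. To our knowledge, the second and third regimes above are new.

The proofs borrow several ideas. Diffusions with a rough drift are constructed in \cite{DOR}, and random walks are treated as rough paths in \cite{BFH}. Comparing Markov operators through expected signatures is the principle of cubature on Wiener space \cite{LV}. Our stopping argument is a variant of the greedy partitions of \cite{CLL}. Hypoellipticity with irregular time dependence is studied in \cite{Krylov}.

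\subsection{Paper's contributions}

\begin{itemize}
\item[(C1)] We construct the dynamic SHAP value for inputs of finite quadratic variation and give an adjoint formula for it (Theorem \ref{thm:finite}).
\item[(C2)] We prove convergence, and identify the limit, when the quadratic variation diverges and the system is controllable (Theorem \ref{thm:infinite}).
\item[(C3)] We obtain the almost sure limit for fractional Brownian inputs with any Hurst index $H>1/4$ (Corollary \ref{cor:fbm}).
\item[(C4)] We find the critical amplitude at which a vanishing oscillation takes over the explanation (Corollary \ref{cor:zigzag}).
\end{itemize}

\subsection{Paper's organization}

Section \ref{sec:main} defines the game and states the two theorems. Section \ref{sec:ex} gives examples and consequences, and Section \ref{sec:concl} discusses limitations and open problems. Appendix \ref{app:A} develops the estimates for masked inputs and proves Theorem \ref{thm:finite}. Appendix \ref{app:B} proves Theorem \ref{thm:infinite}.

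\section{SHAP values for dynamic models}\label{sec:main}

\subsection{The game of a controlled system}

Let $\M$ be $\R^D$ or a compact connected manifold without boundary. Let $V_0,\dots,V_d$ be smooth vector fields on $\M$, viewed also as differential operators, and let $g:\M\to\R^m$ be smooth. On $\R^D$ we assume that these objects and all their derivatives are bounded. Repeated indices $i,j$ are summed over $1,\dots,d$. The predictor is
\begin{equation}\label{eq:cde}
dX_t=V_0(X_t)\,dt+V_i(X_t)\,dz^i_t,\qquad X_0=x_0,\qquad f(z)=g(X_1).
\end{equation}

For each $n$, let $z^n:[0,1]\to\R^d$ be a continuous path that starts at $0$ and is linear on each cell $[(k-1)/n,k/n]$. Its increments $\Delta_1,\dots,\Delta_n$ are the features. Equivalently, the features are the values $n\Delta_k$ of the control $\dot z^n$.

The background increments $B_1,\dots,B_n$ are independent with law $\mathcal N(0,\Gamma/n)$, where $\Gamma$ is a fixed positive semidefinite matrix. The choice $\Gamma=0$ is the zero baseline. For $S\subseteq[n]$, let $z^{n,S}$ have increments $\Delta_k$ for $k\in S$ and $B_k$ otherwise. The conditional expectation game of \cite{B} is then
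\[
v_n(S)=\E f(z^{n,S})-\E f(z^{n,\varnothing}).
\]

\begin{definition}
Let $\phi_k(v_n)\in\R^m$ be the Shapley values of $v_n$. The \textbf{cumulative SHAP value} and the \textbf{quadratic variation} of the samples are
\[
\Phi_n(t)=\sum_{k\le nt}\phi_k(v_n),\qquad q^n_t=\sum_{k\le nt}\Delta_k\otimes\Delta_k.
\]
If $\Phi_n$ converges uniformly, its limit $\Phi$ is the \textbf{dynamic SHAP value}.
\end{definition}

The window $(s,t]$ receives $\Phi(t)-\Phi(s)$. We write $q_{s,t}=q_t-q_s$, and likewise for other paths.

\subsection{Rough inputs and adjoint states}

Fix $\alpha\in(0,1/2]$ and put $N=\lfloor1/\alpha\rfloor$. The signature $\Sig_{s,t}(y)$ of a piecewise linear path $y$ in $\R^{1+d}$ is the element of the tensor algebra, truncated at level $N$, with components
\[
\Sig^{(l)}_{s,t}(y)=\int_{s<t_1<\dots<t_l<t}dy_{t_1}\otimes\dots\otimes dy_{t_l},\qquad \Sig^{(0)}=1.
\]
Throughout, we assume that the sampled inputs converge as rough paths.

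\medskip
\noindent\textbf{(H)} \emph{The signatures $\z^n$ of the paths $t\mapsto(t,z^n_t)$ satisfy $|\z^{n,(l)}_{s,t}|\le K|t-s|^{l\alpha}$ for $1\le l\le N$, with $K$ independent of $n$, and converge uniformly to a limit $\z$.}
\medskip

This is the standard condition under which $f(z^n)$ converges to a limit $f(\z)$. We write $z=\lim z^n$. By Young pairing, it suffices to check (H) without the time coordinate. By Lyons' extension theorem, (H) remains true when $\alpha$ is decreased. Both facts are in \cite[Chapter 9]{FV}.

A \emph{covariance function} is a $2\alpha$-H\"older path $c$ of symmetric $d\times d$ matrices with $c_0=0$ and positive semidefinite increments. An example is $\gamma_t=t\Gamma$.

\begin{proposition}\label{prop:P}
Let $\lambda\in[0,1]$, and let $B$ be a centered Gaussian process with independent increments and covariance function $c$. Let $B^n$ be its linear interpolation on the grid. On smooth functions with bounded derivatives, the transition operators of \eqref{eq:cde} driven by $\lambda z^n+B^n$ converge to operators $P_{s,t}[\lambda,c]$ that preserve this class.
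\end{proposition}

This follows from Lemma \ref{lem:compare}. We regard the limits as the transition operators of
\[
dX=V_0(X)\,dt+\lambda V_i(X)\,d\z^i+V_i(X)\circ dB^i .
\]
For smooth $z$, this is the usual Stratonovich equation, by the Wong--Zakai theorem. With $P=P[\lambda,c]$, define the first- and second-order adjoints
\[
p_i[\lambda,c](\tau)=\big(P_{0,\tau}V_iP_{\tau,1}g\big)(x_0),\qquad
p_{ij}[\lambda,c](\tau)=\big(P_{0,\tau}V_iV_jP_{\tau,1}g\big)(x_0).
\]
When $c=0$, $p_i$ is Pontryagin's costate along the trajectory driven by $\lambda z$, applied to $V_i$. It is the switching function of the $i$-th control.

\subsection{Finite quadratic variation}

\begin{theorem}[Dynamic SHAP formula]\label{thm:finite}
Assume {\rm(H)}, that $\tr q^n_{s,t}\le K|t-s|^{2\alpha}$ for grid points $s\le t$, and that $q^n\to q$ uniformly. Put
\[
c^\lambda=\lambda(1-\lambda)q+(1-\lambda)\gamma,\qquad P^\lambda=P[\lambda,c^\lambda].
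\]
Then $P^\lambda$ is continuously differentiable in $\lambda$ on smooth functions, and $\Phi_n$ converges uniformly to
\begin{equation}\label{eq:finite}
\Phi(t)=\int_0^1\big((\partial_\lambda P^\lambda_{0,t})P^\lambda_{t,1}g\big)(x_0)\,d\lambda .
\end{equation}
If $\alpha>1/3$, then, with all adjoints evaluated at $[\lambda,c^\lambda]$,
\begin{equation}\label{eq:adjoint}
\Phi(t)=\int_0^1\left[\int_0^tp_i\,d\z^i+\frac12\int_0^tp_{ij}\Big((1-2\lambda)\,dq^{ij}_\tau-\Gamma^{ij}d\tau\Big)\right]d\lambda .
\end{equation}
The first inner integral is the limit, over partitions of $[0,t]$ into equal intervals $[u,v]$, of
\[
\sum_{[u,v]}\Big(p_i(u)z^i_{u,v}+\lambda\big(p_{ij}(u)-p_{ji}(u)\big)\z^{ij}_{u,v}\Big).
\]
\end{theorem}

\begin{proof}[Proof sketch]
Keep each increment independently with probability $\lambda$. The masked input has mean $\lambda z^n$ and covariance close to $c^\lambda$. Owen's formula expresses $\Phi_n$ through the $\lambda$-derivative of its transition operators. These operators are governed by the expected truncated signature, which is a polynomial in $\lambda$ of degree at most $N$, whatever $n$ is. This turns convergence of the operators into convergence of their derivatives. The full proof is in Appendix \ref{app:A}.
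\end{proof}

For $q=0$ and $\Gamma=0$, the integrand in \eqref{eq:finite} is the derivative of $f$ at $\lambda z$ in the direction of the input stopped at time $t$. So $\Phi$ is integrated gradients. For $q\ne0$ a diffusion appears, even if the model, the input and the baseline are deterministic.

\subsection{Divergent quadratic variation}

We now let the quadratic variation blow up on a window $[a,b]$, with $0\le a<b\le1$. The whole interval is allowed.

\medskip
\noindent\textbf{(D)} \emph{There are $Q_n\to\infty$, $\chi>0$ and a H\"older continuous function $\sigma$ from $[a,b]$ to the positive definite matrices such that, with $q_t=\int_{[0,t]\cap[a,b]}\sigma$,}
\[
|q^n_{s,t}-Q_nq_{s,t}|\le Kn^{-\chi}\big(1+Q_n\tr q_{s,t}\big)\qquad\text{\emph{for all grid points }}s\le t.
\]
\noindent\textbf{(C)} \emph{$\M$ is compact, and $V_1,\dots,V_d$ and their iterated Lie brackets span every tangent space.}
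\medskip

Condition (C) is the Chow--Rashevskii controllability condition. It allows a state space of large dimension with few input channels. Under (C), the generator $L=\frac12\sigma^{ij}(b)V_iV_j$ has a unique invariant probability measure $\nu$; see \eqref{eq:gap}.

\begin{theorem}[Dynamic SHAP beyond the transition]\label{thm:infinite}
Assume {\rm(H)}, {\rm(D)} and {\rm(C)}. Then $\Phi_n$ converges uniformly on $[0,1]$ to the following function.
\begin{itemize}
\item[(i)] For $t\le a$, $\Phi(t)=0$.
\item[(ii)] For $a\le t\le b$,
\begin{equation}\label{eq:infinite}
\Phi(t)=\frac12\int_0^\infty\left[\int_a^t\sigma^{ij}(\tau)\Big(p_{ij}[0,\rho q+\gamma](\tau)-p_{ij}[1,\rho q](\tau)\Big)d\tau\right]d\rho .
\end{equation}
The bracket is $O(\rho^{-1-\kappa})$ as $\rho\to\infty$ for some $\kappa>0$, uniformly in $t$.
\item[(iii)] For $t\ge b$, with $P^\lambda=P[\lambda,(1-\lambda)\gamma]$,
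\[
\Phi(t)=\Phi(b)+\int_0^1\int_\M(\partial_\lambda P^\lambda_{b,t})P^\lambda_{t,1}g\,d\nu\,d\lambda .
\]
If the flows of $V_0,\dots,V_d$ preserve a common smooth volume, then $\Phi$ is constant on $[b,1]$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch]
Masking now injects noise of intensity $Q_n\lambda(1-\lambda)$. The layers $\lambda=\rho/Q_n$ and $\lambda=1-\rho/Q_n$ give the two terms of \eqref{eq:infinite}. Between them, controllability drives the state to equilibrium, where additional noise has no effect. The difficulty is that Bernoulli masking does not smooth, while $n$ marginal contributions must be summed. We split the backward value function into an exponentially decaying smooth part and a remainder of size $n^{-2}$. The full proof is in Appendix \ref{app:B}.
\end{proof}

\subsection{On the axioms in the limit}

In both theorems, efficiency passes to the limit:
\[
\Phi(1)=f(\z)-\bar f,\qquad \bar f=\big(P_{0,1}[0,\gamma]g\big)(x_0).
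\]
The value is linear in $g$ and acts on each output separately, as in \cite{B}. The limiting prediction depends only on $\z$, whereas its explanation also depends on the quadratic variation. Corollary \ref{cor:zigzag} shows that this dependence cannot be removed.

\section{Examples and consequences}\label{sec:ex}

\subsection{A solvable two-output model}

Take $\M=\R/2\pi\mathbb Z$, $d=1$, $V_0=0$, $V_1=\partial_x$, $x_0=0$, $\Gamma=0$ and $g(x)=e^{\mathrm ix}\in\mathbb C\simeq\R^2$. Then $P_{s,t}[\lambda,c]g=e^{\mathrm i\lambda z_{s,t}-c_{s,t}/2}g$. Theorem \ref{thm:finite} gives
\[
\Phi(t)=\int_0^1\Big(\mathrm iz_t-\tfrac12(1-2\lambda)q_t\Big)e^{\mathrm i\lambda z_1-\lambda(1-\lambda)q_1/2}\,d\lambda .
\]
For $z_1\ne0$, the cases of vanishing and divergent quadratic variation are, respectively,
\[
\Phi(t)=\frac{z_t}{z_1}\big(e^{\mathrm iz_1}-1\big)\qquad\text{and}\qquad\Phi(t)=\frac{q_t}{q_1}\big(e^{\mathrm iz_1}-1\big).
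\]
In the first case a window is credited in proportion to the increment of the signal. In the second it is credited in proportion to its quadratic variation.

\subsection{Fractional Brownian inputs}

The interpolations of a multidimensional fractional Brownian motion converge as rough paths exactly when $H>1/4$; see \cite{CQ,FR}. Our theorems cover this whole range.

\begin{corollary}\label{cor:fbm}
Let $z^n$ be the linear interpolation of a $d$-dimensional fractional Brownian motion with Hurst index $H\in(1/4,1)$. If $H<1/2$, assume {\rm(C)}. Almost surely, $\Phi_n$ converges uniformly. The limit is \eqref{eq:adjoint} with $q=0$ if $H>1/2$, and \eqref{eq:adjoint} with $q_t=t\,\mathrm{Id}$ if $H=1/2$. If $H<1/2$, it is \eqref{eq:infinite} with $[a,b]=[0,1]$ and $\sigma=\mathrm{Id}$.
\end{corollary}

\begin{proof}
If $H>1/2$, the path is $H'$-H\"older for some $H'>1/2$. Young integration gives (H) with $\alpha=1/2$, and $\tr q^n_{s,t}\le Cn^{1-2H'}|t-s|$.

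Let $H\le1/2$ and $\alpha<\alpha'<H$. The $\alpha'$-H\"older norms of the signatures are bounded in every $L^p$ \cite[Chapter 15]{FV}. The signatures converge uniformly, at a polynomial rate in every $L^p$ \cite[Theorem 1]{FR}. Interpolation and the Borel--Cantelli lemma give (H) almost surely.

Put $Q_n=n^{1-2H}$. On a grid interval with $J$ cells, the entries of $q^n_{s,t}-Q_n(t-s)\mathrm{Id}$ lie in the second Wiener chaos. Their variance is at most $CJn^{-4H}$, since the correlations of the increments are square summable. Hypercontractivity, a union bound over intervals and Borel--Cantelli give, for every $\varepsilon>0$, almost surely,
\[
|q^n_{s,t}-Q_n(t-s)\mathrm{Id}|\le Cn^{\varepsilon-H}(Q_n|t-s|)^{1/2}.
\]
For $H<1/2$ this implies (D). For $H=1/2$ it gives $q^n_t\to t\,\mathrm{Id}$ uniformly and $\tr q^n_{s,t}\le C|t-s|^{1-\varepsilon}$. Theorem \ref{thm:finite} then applies with $\alpha\in(1/3,1/2)$.
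\end{proof}

\subsection{Moving the attribution to a prescribed window}

Fix $\eta>0$ and a window $[a,b]$. Let $w^n$ have the successive increments
\[
n^{-\eta}e_1,\ -n^{-\eta}e_1,\ \dots,\ n^{-\eta}e_d,\ -n^{-\eta}e_d,
\]
repeated for as many full periods as fit in $[a,b]$, and let it vanish elsewhere. Thus $\|w^n\|_\infty\le n^{-\eta}$.

\begin{corollary}\label{cor:zigzag}
Assume {\rm(C)} and that $V_0,\dots,V_d$ preserve a common smooth volume. Let $z$ be Lipschitz, and let $z^n$ be its interpolation plus $w^n$. For every $\eta>0$, $f(z^n)\to f(z)$. Moreover:
\begin{itemize}
\item[(i)] if $\eta>1/2$, the dynamic SHAP value is that of the unperturbed input;
\item[(ii)] if $\eta<1/2$, the window $[a,b]$ receives the whole of $f(z)-\bar f$, and every interval disjoint from it receives zero.
\end{itemize}
\end{corollary}

\begin{proof}
A segment followed by its reverse has signature $1$. Hence $\Sig_{s,t}(w^n)$ is a product of at most two exponentials of vectors of length at most $\min(n^{-\eta},n^{1-\eta}|t-s|)\le|t-s|^\alpha$, where $\alpha=\min(\eta,1/2)$. It tends to $1$ uniformly. Translation of rough paths by uniformly Lipschitz, uniformly convergent paths preserves H\"older bounds and convergence \cite[Section 9.4]{FV}. So (H) holds, and $\z$ is the signature of $(t,z_t)$.

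If $\eta>1/2$, then $\tr q^n_{s,t}\le C(n^{1-2\eta}+n^{-1})|t-s|$, and Theorem \ref{thm:finite} applies with $q=0$. If $\eta<1/2$, then (D) holds with $\sigma=\mathrm{Id}$, $Q_n=n^{1-2\eta}/d$ and $\chi=\eta$, because incomplete periods and terms involving $z$ contribute $O(n^{-\eta})$. Theorem \ref{thm:infinite} and efficiency give (ii).
\end{proof}

The hypotheses hold for orthogonal recurrent layers on the sphere $S^{D-1}$, with $V_i(x)=A_ix$, skew-symmetric $A_0,\dots,A_d$, and $A_1,\dots,A_d$ generating $\mathfrak{so}(D)$. The readout may be any smooth network.

\section{Conclusions and open problems}\label{sec:concl}

The dynamic SHAP values asked for in \cite{B} exist for smooth control-affine systems with the inputs considered here, and they are expressed through adjoint states. They depend on the quadratic variation of the samples as well as on the limiting signal. When the quadratic variation diverges, controllability yields a limit and erases the attribution of the past.

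The results concern sums of SHAP values over windows, and not sums of their absolute values. They assume smooth coefficients and a background with independent Gaussian increments. Three questions remain open.
\begin{itemize}
\item[1.] \textbf{Dependent backgrounds.} What is the limit when the masked increments are drawn from their conditional law given the observed ones?
\item[2.] \textbf{Partial controllability.} Without (C), which part of the attribution of the past survives a rough window?
\item[3.] \textbf{Computation.} The limits involve only forward and backward evolution equations. What are the optimal convergence rates, and when is solving these equations cheaper than sampling coalitions?
\end{itemize}

\appendix

\section{Proof of the dynamic SHAP formula}\label{app:A}

We may take $m=1$, since all formulas act on each output separately. Fix $\beta<\alpha$ with $\theta:=(N+1)\beta>1$. The letter $\kappa$ denotes a positive exponent that may decrease from line to line. It depends only on the exponents in the hypotheses.

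Let $\|\cdot\|_r$ be the $C^r$ norm, and also the operator norm on $C^r$. For an operator, $G=\OO(\varepsilon)$ means that
\[
\|GF\|_r\le C_r\varepsilon\|F\|_{r+r_0}\qquad\text{for every integer }r\ge0,
\]
with a loss $r_0$ depending only on $N$. Extend $V$ linearly to truncated tensors by $V(1)=\mathrm{Id}$ and $V(e_{i_1}\otimes\dots\otimes e_{i_l})=V_{i_1}\cdots V_{i_l}$, where the index $0$ is allowed.

For a piecewise linear path $U$ in $\R^{1+d}$, let $T_{s,t}$ be composition with the flow of $dX=V(dU)(X)$ from time $s$ to time $t$. Then $T_{s,t}=T_{s,u}T_{u,t}$. Put
\[
\|U\|_{\beta;[s,t]}=\max_{1\le l\le N}\ \sup_{s\le u<v\le t}\frac{|\Sig^{(l)}_{u,v}(U)|^{1/l}}{|v-u|^\beta},\qquad \omega=\|U\|_{\beta;[s,t]}|t-s|^\beta .
\]
We use two standard deterministic estimates \cite[Chapters 10 and 11]{FV}. If $\omega\le\omega_0$, the flow and its inverse have derivatives of every order bounded in terms of $\omega_0$, and
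\begin{equation}\label{eq:davie}
\|T_{s,t}^{\pm1}\|_r\le C_{r,\omega_0},\qquad
\|T_{s,t}F-V(\Sig_{s,t}(U))F\|_r\le C_{r,\omega_0}\,\omega^{N+1}\|F\|_{r+N+1}.
\end{equation}
The second inequality is Davie's Euler estimate, applied to the system enlarged by the equation for $F(X)$ and the variational equations up to order $r$. The compact case follows by embedding $\M$ in a Euclidean space.

\subsection{Random drivers}

\begin{definition}
An \textbf{admissible driver} with constant $K$ is a random path $U=y+W$ in $\R^{1+d}$, linear on the cells of a grid of mesh $1/n$. The path $y$ is deterministic, the increments $W_k$ of $W$ are independent and centered, and:
\begin{itemize}
\item[(a)] $Y=\Sig(y)$ satisfies $|Y^{(l)}_{s,t}|\le K|t-s|^{l\alpha}$ for $1\le l\le N$;
\item[(b)] $\sum_{ns<k\le nt}\E|W_k|^2\le K|t-s|^{2\alpha}$ for grid points $s\le t$;
\item[(c)] $\E\exp(n^{2\alpha}|W_k|^2/K)\le2$ for all $k$.
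\end{itemize}
Its \textbf{data} are $(Y,c)$, where $c$ linearly interpolates the partial sums of $\E[W_k\otimes W_k]$. Data are compared in the uniform distance.
\end{definition}

We set $A_{s,t}=\E\Sig_{s,t}(U)$ and $P_{s,t}=\E T_{s,t}$, with times rounded down to the grid. By independence, $A_{s,t}=A_{s,u}A_{u,t}$ and $P_{s,t}=P_{s,u}P_{u,t}$. The constants below depend on $K$, the exponents and the vector fields, but not on $n$.

Given data, define $\bar A=\bar A(Y,c)$ level by level through
\begin{equation}\label{eq:Abar}
\bar A_{s,t}=Y_{s,t}+\frac12\int_s^t\bar A_{s,\tau}\,dc_\tau\,Y_{\tau,t}.
\end{equation}

\begin{lemma}\label{lem:sig}
For admissible drivers, the following hold.
\begin{itemize}
\item[(i)] $\|\Sig^{(l)}_{s,t}(U)\|_{L^p}\le C_p|t-s|^{l\alpha}$ for all $p<\infty$, and $\|U\|_{\beta;[0,1]}$ is bounded in every $L^p$.
\item[(ii)] $|A_{s,t}-\bar A_{s,t}|\le Cn^{-\alpha/2}$.
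\item[(iii)] If two pairs of data are at distance $\delta$, their functions $\bar A$ differ by at most $C\delta^\kappa$.
\end{itemize}
\end{lemma}

\begin{proof}
For $p\ge1/(2\alpha)$ and a grid interval $[s,t]$ with $J$ cells, Rosenthal's inequality gives
\begin{equation}\label{eq:ros}
\Big\|\sum_{ns<k\le nt}|W_k|^2\Big\|_{L^p}\le C_p\big(|t-s|^{2\alpha}+J^{1/p}n^{-2\alpha}\big)\le C_p|t-s|^{2\alpha}.
\end{equation}
By (c) and a union bound, $\|\max_k|W_k|\|_{L^p}\le C_pn^{-\alpha/2}$, and every exponential moment of $\max_k|W_k|$ is bounded uniformly in $n$.

Let $t_k=k/n$, let $y_k$ be the increments of $y$, and put $G_k=\Sig_{s,t_k}(U)Y_{s,t_k}^{-1}$. Chen's identity gives
\begin{equation}\label{eq:G}
G_k=G_{k-1}(1+\zeta_k),\qquad \zeta_k=Y_{s,t_{k-1}}\big(e^{y_k+W_k}-e^{y_k}\big)Y_{s,t_k}^{-1}.
\end{equation}

(i) Multiply the driver by $|t-s|^{-\alpha}$. On $[s,t]$, the quantities $Y$, $Y^{-1}$ and $y_k$ are now bounded, and $\sum|W_k|^2$ is bounded in every $L^p$. Write $\zeta_k=\ell_k(W_k)+r_k$, with $\ell_k$ deterministic, linear and bounded, and $|r_k|\le C(|W_k|^2+|W_k|^N)$. Both terms have zero scalar component. So level $l$ of
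\[
G_k-1=\sum_{ns<h\le k}G_{h-1}\ell_h(W_h)+\sum_{ns<h\le k}G_{h-1}r_h
\]
involves only lower levels of $G$ on the right. The first sum is a martingale. Induction on $l$, with the Burkholder--Davis--Gundy and H\"older inequalities, bounds $\max_k|G_k|$ in every $L^p$. Undoing the scaling proves the moment bound for grid points.

Inside one cell, the signature is the exponential of a vector of $L^p$ norm at most $C_pn^{1-\alpha}|t-s|\le C_p|t-s|^\alpha$. Chen's identity then gives the bound for all times. Kolmogorov's criterion for rough paths \cite[Appendix A]{FV} gives the bound on $\|U\|_\beta$.

(ii) Rounding changes $\bar A$ by $O(n^{-\alpha})$, so let $s,t$ be grid points. Put
\[
\Theta_\tau=\frac12\int_s^\tau Y_{s,u}\,dc_u\,Y_{s,u}^{-1},\qquad \bar G_\tau=\bar A_{s,\tau}Y_{s,\tau}^{-1}.
\]
Then $d\bar G=\bar G\,d\Theta$ and $\bar G_s=1$. The variation of $\Theta$ is $O(1)$ in total and $O(n^{-2\alpha})$ on each cell. Expanding the exponential in \eqref{eq:G}, whose terms linear in $W_k$ have mean zero, we get
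\[
\sum_k|\E\zeta_k-\Theta_{t_{k-1},t_k}|\le C\sum_k\E\big(n^{-\alpha}|W_k|^2+|W_k|^3+|W_k|^{N+1}\big)\le Cn^{-\alpha/2}.
\]
Also $\bar G_{t_k}=\bar G_{t_{k-1}}(1+\Theta_{t_{k-1},t_k}+r'_k)$ with $\sum|r'_k|\le Cn^{-2\alpha}$. Since $\E G_k=\prod_h(1+\E\zeta_h)$, comparing the two products proves (ii).

(iii) Let $\Theta'$ and $\bar G'$ correspond to the second pair $(Y',c')$. Replacing $Y$ by $Y'$ in $\Theta$ costs $O(\delta)$. To replace $c$ by $c'$, freeze the $\alpha$-H\"older integrand on $J$ equal intervals. This costs $O(J^{-\alpha}+J\delta)$, so $\|\Theta-\Theta'\|_\infty\le C\delta^\kappa$. Finally,
\[
\bar G-\bar G'=\int(\bar G-\bar G')\,d\Theta+\int\bar G'\,d(\Theta-\Theta').
\]
The last integral is $O(\delta^\kappa)$ by integration by parts. Induction on the level concludes the proof.
\end{proof}

\begin{lemma}\label{lem:stab}
For an admissible driver and grid points $s\le t$,
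\[
\|P_{s,t}\|_r\le C_r,\qquad P_{s,t}=V(A_{s,t})+\OO(|t-s|^\theta).
\]
\end{lemma}

\begin{proof}
We first show that $\E\|T_{s,t}\|_r^2\le C_r$. On a cell with increment $U_k$ we have $\|T\|_r\le Ce^{C|U_k|}$. So this moment is finite, and bounded when $n$ is bounded.

Let $\varepsilon\ge1/n$, and let $m_*$ be the largest value of $\E\|T_{s,t}\|_r^2$ over grid intervals of length at most $\varepsilon$. For such an interval, let $\tau$ be the first grid point in $(s,t]$ with $\|U\|_{\beta;[s,\tau]}>\varepsilon^{-\beta}$. If there is none, \eqref{eq:davie} gives $\|T_{s,t}\|_r\le C$. Otherwise it gives $\|T_{s,\tau-1/n}\|_r\le C$, hence $\|T_{s,\tau}\|_r\le Ce^{C\max_k|U_k|}$. On $\{\tau=u\}$, the factor $T_{u,t}$ is independent of the past. Therefore
\[
m_*\le C+Cm_*\,\E\big[\mathbf 1_{\{\|U\|_{\beta;[0,1]}>\varepsilon^{-\beta}\}}e^{C\max_k|U_k|}\big]\le C+C\varepsilon^\beta m_*,
\]
by the Cauchy--Schwarz and Markov inequalities and Lemma \ref{lem:sig}(i). A small fixed $\varepsilon$ gives $m_*\le2C$. Any grid interval is a union of $O(1/\varepsilon)$ such intervals, and independence gives the claim.

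The first assertion follows. For every value of $\omega$, we have $\|T_{s,t}F-V(\Sig_{s,t})F\|_r\le C(1+\|T_{s,t}\|_r)\omega^{N+1}\|F\|_{r+N+1}$. Indeed, this is \eqref{eq:davie} for $\omega\le1$ and the triangle inequality for $\omega>1$. Taking expectations gives the second assertion.
\end{proof}

\begin{lemma}\label{lem:compare}
If two admissible drivers have meshes at most $\delta$ and data at distance at most $\delta$, then $P_{s,t}-P'_{s,t}=\OO(\delta^\kappa)$, uniformly in $s\le t$.
\end{lemma}

\begin{proof}
Divide $[s,t]$ into $J$ equal intervals $[u,v]$. By Lemmas \ref{lem:sig} and \ref{lem:stab},
\[
P_{s,t}-P'_{s,t}=\sum P_{s,u}(P_{u,v}-P'_{u,v})P'_{v,t}=\OO\big(J(J^{-1}+\delta)^\theta+J\delta^\kappa\big).
\]
Take $J=\lceil\delta^{-\kappa/2}\rceil$ and decrease $\kappa$.
\end{proof}

We call $(Y,c)$ \emph{limit data} if it is a limit of data of admissible drivers with a common constant and $n\to\infty$. By Lemma \ref{lem:compare}, the operators of these drivers converge to operators $\bar P$ that depend only on $(Y,c)$. This proves Proposition \ref{prop:P}, whose drivers are admissible. The $C^r$ bounds, Lemma \ref{lem:sig}(iii) and Lemma \ref{lem:compare} extend to limit data, with mesh $0$.

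\subsection{Differentiation in the masking probability}

An \emph{affine family} is a family $(U^\mu)_{\mu\in[0,1]}$ of admissible drivers, with a common grid and constant, in which the law of each increment is affine in $\mu$. A dot denotes $\partial_\mu$.

\begin{lemma}\label{lem:der}
For an affine family, $\dot P_{s,t}=\OO(1)$. Suppose in addition that, for each $\mu$, its data are within $\delta\ge1/n$ of limit data whose function $\bar A$ is a polynomial in $\mu$ of degree at most $N$. If $[s,t]$ is divided into $J$ equal intervals $[u,v]$, then
\begin{equation}\label{eq:der}
\dot P_{s,t}=\sum_{[u,v]}\bar P_{s,u}V(\partial_\mu\bar A_{u,v})\bar P_{v,t}+\OO(J^{1-\theta}+J\delta^\kappa).
\end{equation}
\end{lemma}

\begin{proof}
Each monomial in the truncated signature involves at most $N$ cells. By independence, $A_{u,v}$ is a polynomial in $\mu$ of degree at most $N$. For such polynomials, $\sup_{[0,1]}|\dot p|\le C_N\sup_{[0,1]}|p|$. Lemma \ref{lem:sig}(i) thus gives $|\dot A^{(l)}_{u,v}|\le C|v-u|^{l\alpha}$ on the grid.

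For grid points $s\le u\le w\le v\le t$, put $\Xi_{u,v}=P_{s,u}V(\dot A_{u,v})P_{v,t}$. Then
\[
\Xi_{u,v}-\Xi_{u,w}-\Xi_{w,v}=P_{s,u}\big[V(\dot A_{u,v})-V(\dot A_{u,w})P_{w,v}-P_{u,w}V(\dot A_{w,v})\big]P_{v,t}.
\]
In the bracket, replace each $P$ by $V(A)$, at a cost $\OO(|v-u|^\theta)$. Since $\dot A_{u,v}=\dot A_{u,w}A_{w,v}+A_{u,w}\dot A_{w,v}$, all terms of total level at most $N$ cancel. The expression is therefore $\OO(|v-u|^\theta)$.

We now use Young's argument. A partition of $[s,t]$ into $k\ge2$ intervals has an interior point whose neighbours are at distance at most $2|t-s|/(k-1)$ from each other. Removing such points one at a time, and using $\theta>1$, gives
\[
\sum_{\text{cells }[u,v]}\Xi_{u,v}=V(\dot A_{s,t})+\OO(|t-s|^\theta).
\]
On one cell, $P-V(A)$ is affine in $\mu$ and is $\OO(n^{-\theta})$ for all $\mu$. Its derivative is thus $\OO(n^{-\theta})$. By the Leibniz rule, the sum above differs from $\dot P_{s,t}$ by $\OO(n^{1-\theta}|t-s|)=\OO(|t-s|^\theta)$. Hence
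\begin{equation}\label{eq:Pdot}
\dot P_{s,t}=V(\dot A_{s,t})+\OO(|t-s|^\theta),
\end{equation}
and in particular $\dot P_{s,t}=\OO(1)$.

For \eqref{eq:der}, insert \eqref{eq:Pdot} in $\dot P_{s,t}=\sum P_{s,u}\dot P_{u,v}P_{v,t}$. Lemma \ref{lem:compare} gives $P-\bar P=\OO(\delta^\kappa)$. Lemma \ref{lem:sig} and the polynomial inequality give $|\dot A-\partial_\mu\bar A|\le C\delta^\kappa$. Summing the errors over the $J$ intervals finishes the proof.
\end{proof}

\begin{corollary}\label{cor:der}
Consider affine families with a common constant and $n\to\infty$, whose data converge uniformly in $\mu$. Then $\bar P$ is continuously differentiable in $\mu$, and $\dot P_{s,t}-\partial_\mu\bar P_{s,t}=\OO(\varepsilon_n)$ with $\varepsilon_n\to0$, uniformly in $\mu,s,t$. The sums in \eqref{eq:der} converge to $\partial_\mu\bar P_{s,t}$ as $J\to\infty$.
\end{corollary}

\begin{proof}
The function $\bar A$ is a limit of polynomials of degree at most $N$, so \eqref{eq:der} applies. Letting $n\to\infty$ and then $J\to\infty$ shows that the derivatives are uniformly Cauchy and identifies their limit.
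\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}}

Let $\xi_k$ be independent Bernoulli variables of mean $\lambda$, independent of the $B_k$. The \emph{masked driver} has increments
\[
\big(1/n,\ \xi_k\Delta_k+(1-\xi_k)B_k\big),
\]
whose laws are affine in $\lambda$. Its mean is $y_t=(t,\lambda z^n_t)$, and its covariance at grid points is
\begin{equation}\label{eq:cov}
\lambda(1-\lambda)q^n+(1-\lambda)\gamma .
\end{equation}
By (H), it always satisfies (a) and (c). Denote its operators by $P^{n,\lambda}$.

If cell $k$ is kept with probability $\lambda_k$, the expected prediction is, up to a constant, the multilinear extension of $v_n$. Owen's formula \cite{Owen} states that $\phi_k(v_n)$ is the integral of its $k$-th partial derivative along the diagonal. Summing over $k\le nt$ gives
\begin{equation}\label{eq:owen}
\Phi_n(t)=\int_0^1D_n(\lambda,t)\,d\lambda,\qquad D_n(\lambda,t)=\big((\partial_\lambda P^{n,\lambda}_{0,t})P^{n,\lambda}_{t,1}g\big)(x_0).
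\end{equation}

Under the hypotheses of the theorem, (b) holds for all $\lambda$, and the data converge uniformly in $\lambda$. Lemma \ref{lem:compare} and Corollary \ref{cor:der}, with $\mu=\lambda$, give \eqref{eq:finite} with uniform convergence.

Let $\alpha>1/3$, so that $N=2$. The second-level components of $\z_{u,v}$ that involve time are $O(|v-u|^{1+\alpha})$. By \eqref{eq:Abar} and Lemma \ref{lem:stab},
\begin{align*}
V(\partial_\lambda\bar A_{u,v})&=z^i_{u,v}V_i+\big(2\lambda\z^{ij}_{u,v}+\tfrac12\partial_\lambda c^{\lambda,ij}_{u,v}\big)V_iV_j+\OO(|v-u|^{1+\alpha}),\\
P^\lambda_{v,1}&=\big(\mathrm{Id}-\lambda z^j_{u,v}V_j\big)P^\lambda_{u,1}+\OO(|v-u|^{2\alpha}).
\end{align*}
Since $z^i_{u,v}z^j_{u,v}=\z^{ij}_{u,v}+\z^{ji}_{u,v}$, the quantity $(P^\lambda_{0,u}V(\partial_\lambda\bar A_{u,v})P^\lambda_{v,1}g)(x_0)$ equals
\[
p_i(u)z^i_{u,v}+\lambda\big(p_{ij}(u)-p_{ji}(u)\big)\z^{ij}_{u,v}+\tfrac12p_{ij}(u)\,\partial_\lambda c^{\lambda,ij}_{u,v}+O(|v-u|^{3\alpha}).
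\]
Sum over the partition and let $J\to\infty$. The total converges by Corollary \ref{cor:der}, and the errors vanish because $3\alpha>1$. The third terms are Riemann--Stieltjes sums of a continuous integrand. Hence the first two terms also converge, and \eqref{eq:adjoint} follows. \qed

\section{The role of controllability}\label{app:B}

We now assume (C). Write $\osc F=\max F-\min F$ and $|F|_r=\inf_{k\in\R}\|F-k\|_r$.

\subsection{Smoothing and contraction with a rough drift}

Let $y$ be linear on the cells of a grid and satisfy (a). Let $\Sigma$ be a continuous matrix function with $K^{-1}\mathrm{Id}\le\Sigma\le K\,\mathrm{Id}$. Let $R_{s,t}$ be the transition operators of the diffusion with generator $V(\dot y_t)+\frac12\Sigma^{ij}(t)V_iV_j$, where $\dot y=dy/dt$. By the Wong--Zakai theorem, these are the operators of the limit data $(Y,\int\Sigma)$.

\begin{lemma}\label{lem:smooth}
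We have $\|R_{0,1}F\|_r\le C_r\|F\|_0$. Moreover, there are $\delta_0>0$ and $\vartheta<1$ such that
\[
\osc(R_{0,1}F)\le\vartheta\osc F
\]
whenever $\|Y-1\|_\infty\le\delta_0$ and $\|\Sigma-\Sigma(0)\|_\infty\le\delta_0$. All constants depend on $y$ and $\Sigma$ only through $K$.
\end{lemma}

\begin{proof}
Fix a Riemannian metric, and define the $H^r$ norms by $\Lambda^r=(1-\Delta_\M)^{r/2}$. For a smooth vector field $Z$, the commutator $[\Lambda^r,Z]$ has order $r$, with bounds depending on finitely many derivatives of $Z$. H\"ormander's subelliptic estimate \cite{Hor}, applied to $\Lambda^rF$, gives an $\varepsilon>0$ such that for all real $r\ge0$,
\begin{equation}\label{eq:sub}
\|F\|_{H^{r+\varepsilon}}^2\le C_r\Big(\sum_i\|V_iF\|_{H^r}^2+\|F\|_{H^r}^2\Big).
\end{equation}

Let $T$ be the flow operator of the deterministic path $y$, and put $h_t=T_{0,t}R_{t,1}F$. The backward Kolmogorov equation becomes
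\[
\partial_th+\frac12\sum_iZ_i(t)^2h=0,\qquad Z_i(t)=(\Sigma(t)^{1/2})^{ij}\,T_{0,t}V_jT_{0,t}^{-1}.
\]
The flow and its inverse have uniformly bounded derivatives. So the vector fields $Z_i(t)$ are uniformly bounded in every $C^r$, and $T_{0,t}^{\pm1}$ is uniformly bounded on every $H^r$. Consequently \eqref{eq:sub} holds for the $Z_i(t)$, uniformly in $t$.

Integration by parts and the commutator bound give
\[
\langle h,Z^2h\rangle_{H^r}\le-\|Zh\|_{H^r}^2+C\|h\|_{H^r}\|Zh\|_{H^r}.
\]
Thus, for some $c_r>0$,
\[
-\frac{d}{dt}\|h_t\|_{H^r}^2\le-c_r\|h_t\|_{H^{r+\varepsilon}}^2+C_r\|h_t\|_{H^r}^2 .
\]
Gronwall's inequality, at the indices $r+\varepsilon$ and $r$, yields for $s<t$
\[
(t-s)\|h_s\|_{H^{r+\varepsilon}}^2\le C\int_s^t\|h_\tau\|_{H^{r+\varepsilon}}^2d\tau\le C\|h_t\|_{H^r}^2 .
\]
Iterating over finitely many subintervals and using the Sobolev embedding proves the smoothing bound, for $R_{0,1}$ and also for $R_{1/2,1}$.

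Suppose the contraction fails. Then there are operators $R^k$, with $\delta_0\to0$, and functions $0\le F_k\le1$ with $\osc(R^k_{0,1}F_k)\to1$. Along a subsequence, the covariance densities converge to a constant positive definite matrix $\Sigma$. By smoothing, we may also assume that $R^k_{1/2,1}F_k\to F$ in every $C^r$, with $0\le F\le1$.

Put $L'=\frac12\Sigma^{ij}V_iV_j$. Lemma \ref{lem:compare} gives $\osc(e^{L'/2}F)=1$, so $e^{L'/2}F$ takes both values $0$ and $1$. By the support theorem \cite{SV} and the Chow--Rashevskii theorem, every transition probability of $e^{L'/2}$ has full support. This forces both $F\equiv0$ and $F\equiv1$, a contradiction.
\end{proof}

Apply the lemma with $y=0$ and $\Sigma=\sigma(b)$. It shows that $e^{\tau L}F$ converges uniformly to a constant $\nu(F)$. Hence $\nu$ is the unique invariant probability measure, and for some $c>0$,
\begin{equation}\label{eq:gap}
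\|e^{\tau L}F-\nu(F)\|_r\le C_re^{-c\tau}\|F\|_r,\qquad \nu(LF)=0.
\end{equation}

\subsection{Proof of Theorem \ref{thm:infinite}}

Decrease $\alpha$ so that $2\alpha\le\chi$, and write $Q=Q_n$. By (H) we have $\tr q^n_1\le Cn^{1-2\alpha}$, so (D) gives $Q\le Cn^{1-2\alpha}$. For grid points, (D) also gives
\begin{equation}\label{eq:qbound}
\tr q^n_{s,t}\le CQ\,\big|[s,t]\cap[a,b]\big|+C|t-s|^{2\alpha}.
\end{equation}
Put $\lambda_*=\min(\lambda,1-\lambda)$ and $\rho=Q\lambda_*$. In Steps 1--4 we prove that, for a large fixed $\rho_0$ and all large $n$,
\begin{equation}\label{eq:bulk}
|D_n(\lambda,t)|\le CQ\rho^{-1-\kappa}+C/n\qquad\text{whenever }\rho\ge\rho_0\text{ and }t\le b.
\end{equation}
In these steps $P=P^{n,\lambda}$, and the constants are independent of $n$, $\lambda$ and $t$.

\medskip
\noindent\textit{Step 1: blocks.}
Let $[a_n,b_n]$ be the largest grid interval in $[a,b]$. Divide it into grid intervals $I_1,\dots,I_M$, numbered from right to left, with lengths between $1/\rho$ and $3/\rho$. Each block has at least $n/\rho\ge n^{2\alpha}/C$ cells. Put $I_{M+1}=[0,a_n]$.

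Embed the masked driver in the family with masking probability $\lambda(\mu)$, where $\lambda(\mu)=\mu\lambda_*$ if $\lambda\le1/2$ and $\lambda(\mu)=1-\mu\lambda_*$ otherwise. Then $\lambda(1)=\lambda$ and $Q\lambda(\mu)(1-\lambda(\mu))\le\rho$. Dots are evaluated at $\mu=1$, so that $\dot P=\pm\lambda_*\partial_\lambda P$.

Restrict this family to a block and reparametrize the block by $[0,1]$. By \eqref{eq:cov} and \eqref{eq:qbound}, it becomes an affine family with a uniform constant. The same is true on $[0,a_n]$ and on $[b_n,1]$, for all masking probabilities, if we set the increments outside the interval to zero. Here we use $Q/n\le Cn^{-2\alpha}$ for the cell that may overlap $[a,b]$. Thus $P$ is bounded on $C^r$ and $\dot P=\OO(1)$ on every subinterval of these intervals.

Let $P_k$ be the operator of the block $I_k$. Let $R_k$ be the operator on $I_k$ of the diffusion with drift path $(t,\lambda z^n_t)$ and covariance density $Q\lambda(1-\lambda)\sigma+(1-\lambda)\Gamma$. By (D), the two reparametrized data differ by $O(n^{-2\alpha})$. Lemma \ref{lem:compare} gives
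\[
E_k:=P_k-R_k=\OO(\delta),\qquad \delta=n^{-\kappa}.
\]
For $\rho_0$ large, Lemma \ref{lem:smooth} applies to $R_k$, because $Q\lambda(1-\lambda)|I_k|\in[1/2,3]$ and the block is short. Hence
\begin{equation}\label{eq:Rk}
|R_kF|_r\le C_r\osc F,\qquad \osc(R_kF)\le\vartheta\osc F .
\end{equation}

\medskip
\noindent\textit{Step 2: mixing of the masked system.}
Let $h=P_{b_n,1}g$, which is bounded in every $C^r$, and let $\vartheta_1=(1+\vartheta)/2$. We claim that, for $0\le k\le M$,
\begin{equation}\label{eq:split}
P_k\cdots P_1h=w_k+e_k,\qquad |w_k|_r\le C_r\vartheta_1^k,\qquad\|e_k\|_0\le Cn^{-2}.
\end{equation}
Fix an integer $\ell\ge2$, independent of $n$, with $\delta^\ell\le n^{-2}$. We construct $w_k=\sum_{l=0}^{\ell-1}w_k^l$. Start from $w_0^0=h$, $w_0^l=0$ for $l\ge1$, and $e_0=0$. Then set
\[
w_k^0=R_kw_{k-1},\qquad w_k^l=E_kw_{k-1}^{l-1}\quad(1\le l<\ell),\qquad e_k=P_ke_{k-1}+E_kw_{k-1}^{\ell-1}.
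\]
Since $P_k=R_k+E_k$, the identity in \eqref{eq:split} holds by induction.

Put $m_k=\osc w_k$ for $k\ge0$, $m_{-1}=1$, and $m_k=0$ for $k<-1$. By \eqref{eq:Rk}, $|w_k^0|_r\le C_rm_{k-1}$ for every $r$. The operators $E_k$ annihilate constants. Moreover $w_k^l=E_k\cdots E_{k-l+1}w^0_{k-l}$ for $l\le k$, and $w^l_k=0$ for $l>k$. As at most $\ell$ operators $E$ act in a row, only boundedly many derivatives are lost. Therefore
\[
|w_k^l|_r\le C_r\delta^lm_{k-l-1},\qquad m_k\le\vartheta m_{k-1}+C\sum_{l=1}^{\ell-1}\delta^lm_{k-l-1}\quad(k\ge1).
\]
For large $n$ we have $C\sum_{l=1}^{\ell-1}(\delta/\vartheta_1)^l\le\vartheta_1-\vartheta$, and induction gives $m_k\le C\vartheta_1^k$. This proves the bound on $w_k$. It also gives $\|E_kw_{k-1}^{\ell-1}\|_0\le C\delta^\ell\vartheta_1^k$. Since each $P_k$ contracts the uniform norm, summing over $k$ proves the bound on $e_k$.

\medskip
\noindent\textit{Step 3: equilibrium near the end of the window.}
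Let $k_0=\lceil\sqrt\rho\,\rceil$. For $\rho_0$ large, $2k_0\le M$. The blocks $I_k$ with $k\le2k_0$ lie within $C\rho^{-1/2}$ of $b$. On such a block, the reparametrized data are within $C\rho^{-\kappa}$ of the limit data
\[
Y=1,\qquad c_t=\tau_k(\mu)\sigma(b)\,t,\qquad \tau_k(\mu)=\rho|I_k|\,\mu(1-\mu\lambda_*).
\]
This follows from (H), (D), the H\"older continuity of $\sigma$ and $\rho\le Cn$. The reparametrized mesh is also at most $C\rho^{-\kappa}$.

For these limit data,
\[
\bar P_{u,v}=e^{\tau_k(\mu)(v-u)L},\qquad \bar A_{u,v}=\exp\big(\tfrac12\tau_k(\mu)(v-u)\sigma(b)\big).
\]
The latter is a polynomial in $\mu$ of degree at most $N$. Each term of the sum in \eqref{eq:der} is $L$ composed with an operator of size $\OO(v-u)$, because all its factors commute with $L$. Use Lemma \ref{lem:compare}, and Lemma \ref{lem:der} with $J$ a small power of $\rho$. For $k\le2k_0$ and every subinterval $[s,t]\subseteq I_k$, we obtain
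\begin{equation}\label{eq:frozen}
P_k=e^{\tau_k(1)L}+\OO(\rho^{-\kappa}),\qquad \dot P_{s,t}=LG_{s,t}+\OO(\rho^{-\kappa}),\qquad G_{s,t}=\OO(1).
\end{equation}

Let $u$ be an endpoint of one of $I_1,\dots,I_{k_0}$. In $P_{0,u}F$, replace the operators of the $k_0$ blocks preceding $u$ by the operators $e^{\tau_k(1)L}$, one at a time from right to left. The difference at the $l$-th replacement annihilates constants and acts on $e^{\tau L}F$ with $\tau\ge(l-1)/2$. All operators to its left contract the uniform norm. By \eqref{eq:gap} and \eqref{eq:frozen}, for some fixed $r$,
\begin{equation}\label{eq:equil}
\|P_{0,u}F-\nu(F)\|_0\le C\Big(\rho^{-\kappa}\sum_{l\ge1}e^{-cl/2}+e^{-ck_0/2}\Big)\|F\|_r\le C\rho^{-\kappa}\|F\|_r .
\end{equation}

\medskip
\noindent\textit{Step 4: proof of \eqref{eq:bulk}.}
We may assume that $t\le b_n$ is a grid point. Write $I_{k+1}=[u_k,v_k]$ and $v'_k=\min(v_k,t)$ for $0\le k\le M$. The Leibniz rule and \eqref{eq:split} give
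\[
\pm\lambda_*D_n(\lambda,t)=\sum_{k:\,u_k<t}\big(P_{0,u_k}\dot P_{u_k,v'_k}P_{v'_k,v_k}(w_k+e_k)\big)(x_0).
\]
On one cell, $\partial_\lambda P$ is a difference of two Markov operators. So $\|\dot P_{u_k,v'_k}\|_0\le2\lambda_*n|I_{k+1}|$, and the terms $e_k$ contribute at most $C\lambda_*/n$ in total.

Since $\dot P$ annihilates constants, we may subtract a constant from $w_k$. Its term is then at most $C\vartheta_1^k$. For $k<k_0$, the estimates \eqref{eq:frozen} and \eqref{eq:equil}, together with $\nu(LF)=0$, improve this to $C\rho^{-\kappa}\vartheta_1^k$. Hence
\[
\lambda_*|D_n(\lambda,t)|\le C\rho^{-\kappa}+C\vartheta_1^{\sqrt\rho}+C\lambda_*/n .
\]
As $\lambda_*=\rho/Q$, this proves \eqref{eq:bulk}. In particular, for $\rho_1\ge\rho_0$ and $t\le b$,
\begin{equation}\label{eq:tail}
\int_{\{Q\lambda_*\ge\rho_1\}}|D_n(\lambda,t)|\,d\lambda\le C\rho_1^{-\kappa}+C/n .
\end{equation}

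\medskip
\noindent\textit{Step 5: the two boundary layers.}
Fix $\rho_1$ and let $\rho=\mu\rho_1$ with $\mu\in[0,1]$. By \eqref{eq:qbound}, the masked drivers on $[0,1]$ with $\lambda=\rho/Q$ form an affine family, with a constant depending on $\rho_1$. So do those with $\lambda=1-\rho/Q$. By (H), (D) and \eqref{eq:cov}, their data converge uniformly in $\mu$. The limit operators are $P[0,\rho q+\gamma]$ and $P[1,\rho q]$, respectively.

In both limits, $Y$ does not depend on $\rho$, and $\partial_\rho c=q$ is Lipschitz. Differentiating \eqref{eq:Abar} gives $\partial_\rho\bar A_{u,v}=\frac12q_{u,v}+O(|v-u|^{1+\alpha})$. The sums in \eqref{eq:der} are thus Riemann--Stieltjes sums against $q$, up to vanishing errors. By Corollary \ref{cor:der}, uniformly in $t$ and $\rho\le\rho_1$,
\begin{align*}
\frac1QD_n\Big(\frac\rho Q,t\Big)&\longrightarrow\frac12\int_0^tp_{ij}[0,\rho q+\gamma]\,dq^{ij},\\
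\frac1QD_n\Big(1-\frac\rho Q,t\Big)&\longrightarrow-\frac12\int_0^tp_{ij}[1,\rho q]\,dq^{ij}.
\end{align*}
By \eqref{eq:bulk}, both limits are $O(\rho^{-1-\kappa})$ for $t\le b$. In \eqref{eq:owen}, change variables in the two layers and bound the remaining integral by \eqref{eq:tail}. Letting $n\to\infty$ and then $\rho_1\to\infty$ proves (ii), with uniform convergence on $[0,b]$. It also proves (i), since $q$ vanishes on $[0,a]$.

\medskip
\noindent\textit{Step 6: after the window.}
For $t\ge b$, \eqref{eq:owen} gives
\[
\Phi_n(t)-\Phi_n(b)=\int_0^1\big(P^{n,\lambda}_{0,b_n}F_{n,\lambda,t}\big)(x_0)\,d\lambda,\qquad F_{n,\lambda,t}=(\partial_\lambda P^{n,\lambda}_{b_n,t})P^{n,\lambda}_{t,1}g .
\]
By (D), $q^n_{b_n,1}\to0$. Apply Corollary \ref{cor:der} to the masked driver restricted to $[b_n,1]$. It shows that $F_{n,\lambda,t}$ is bounded in every $C^r$ and converges, uniformly in $\lambda$ and $t$, to the integrand in (iii). For fixed $\lambda\in(0,1)$ we have $\rho\to\infty$. Thus \eqref{eq:equil}, with $u=b_n$, and dominated convergence prove the formula in (iii), uniformly in $t$.

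Finally, suppose that all the flows preserve a smooth volume, normalized to have mass one. This volume is invariant for $L$, so it equals $\nu$. It is also invariant for every $P^\lambda_{b,t}$. Hence $\nu(\partial_\lambda P^\lambda_{b,t}F)=0$ for all smooth $F$, and $\Phi$ is constant on $[b,1]$. \qed

\end{document}
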